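\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hm}{h_{\min}}
\newcommand{\tO}{\widetilde O}
\newcommand{\gpath}{\texttt{GPATH}}
\newcommand{\gcomp}{\texttt{GCOMP}}

\title{Batched Dueling Bandits in $d$ Dimensions:\\ About $\sqrt d$ Rounds Are Necessary and Sufficient,\\ Even without Transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study batched dueling bandits in which the actions form a convex body in $\R^d$ and the probability that $a$ beats $b$ is concave in $a$. Preferences may be cyclic, and no utility function is assumed. We give an algorithm that uses $\tO(\sqrt d)$ batches and has regret $\tO(d^4\sqrt T)$ against the best fixed action in hindsight. The number of batches is optimal up to logarithmic factors: with $c\sqrt{d/\log(dT)}$ batches, every algorithm has regret $\Omega(T/d^{1/4})$. The same method solves monotone variational inequalities and non-smooth convex--concave games to accuracy $\epsilon$ in $\sqrt d\cdot\mathrm{polylog}(d/\epsilon)$ rounds of polynomially many queries. At high accuracy this is also optimal up to logarithmic factors, and it improves on the $\tO(d)$ rounds of cutting-plane methods.
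\end{abstract}

\section{Introduction}

Dueling bandits model online learning from noisy pairwise preferences. Yue and Joachims~\cite{YJ} used them to tune a search engine. There, an action is a vector of $d$ parameters, and two vectors are compared by interleaving the rankings they produce. A deployed system cannot be reconfigured after every query. For this reason Agarwal, Ghuge and Nagarajan~\cite{AGN} asked what can be achieved when the comparisons are scheduled in a few \emph{batches}. For $K$ arms, they showed that logarithmically many batches come close to the sequential regret.

Their bounds grow with $K$, and discretizing $d$ parameters makes $K$ exponential in $d$. Under concavity, regret $\mathrm{poly}(d)\sqrt T$ is attainable. However, the known algorithms either update after each observation or make at least about $d$ successive cuts of the action set. This leaves open how much adaptivity is needed to tune $d$ parameters from comparisons.

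We show that the answer is $\sqrt d$ batches, up to logarithmic factors. The upper bound needs no transitivity, whereas the lower bound already holds when preferences come from a utility. Intransitive preferences define a zero-sum game, and our algorithm also determines the number of parallel rounds needed to solve convex--concave games to high accuracy.

\subsection{Preliminaries}

The action set is a known convex body $\X\subset\R^d$. When $a$ and $b$ are compared, $a$ wins with probability $\frac12+\psi(a,b)$, independently of everything else. The unknown \emph{gap function} $\psi:\X^2\to[-\frac12,\frac12]$ is continuous, satisfies $\psi(a,b)=-\psi(b,a)$, and is concave in $a$ (hence convex in $b$). We assume no smoothness and no Lipschitz bound. One example is $\psi(a,b)=u(a)-u(b)$ for a concave utility $u$. Another is a skew-symmetric bilinear form on the simplex, which describes arbitrary preferences over finitely many arms.

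If the algorithm compares $(a_t,b_t)$ at times $t=1,\dots,T$, its regret is
\[
R(T)=\max_{y\in\X}\ \sum_{t=1}^T\frac{\psi(y,a_t)+\psi(y,b_t)}2 .
\]
By the minimax theorem there is a \emph{Condorcet winner} $y^*$, meaning that $\psi(y^*,b)\ge0$ for all $b$. Fixing $y=y^*$ gives the regret used in~\cite{AGN}, which is therefore at most $R(T)$. Moreover, no action beats the average of the played actions by a gap larger than $R(T)/T$.

We write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the Schatten $q$-norm. The letters $C,c$ denote positive absolute constants that may change from line to line. The notation $\tO$ hides powers of $\log(dT)$ or $\log(d/\epsilon)$, and $T\ge2$.

\subsection{Batch Policies}

We use the adaptive batch model of~\cite{AGN}. In each \emph{round} the algorithm lists a batch of comparisons, and it sees their outcomes only when the round ends. The contents and size of a batch may depend on earlier rounds and on random bits. The batch sizes add up to the known horizon $T$.

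\subsection{Results and Techniques}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Prior work & Our algorithm & Lower bound\\ \hline
Concave dueling bandits, regret $\mathrm{poly}(d)\sqrt T$ & sequential & $\tO(\sqrt d)$ & $\widetilde\Omega(\sqrt d)$\\ \hline
Games and monotone operators, $\epsilon\le 1/d$ & $\tO(d)$ & $\tO(\sqrt d)$ & $\widetilde\Omega(\sqrt d)$\\ \hline
\end{tabular}
\caption{Number of rounds. Both lower bounds adapt a construction of~\cite{BJLLS}.}
\end{table}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an algorithm that uses $O(\sqrt d\,\log^{12}(dT))$ batches and has $\E[R(T)]=\tO(d^4\sqrt T)$ for every gap function $\psi$.
\end{theorem}

The algorithm draws its comparisons from a Gaussian. It keeps the average gradient of the game near zero, and it keeps the average curvature close to $\tau$ times the inverse covariance. Such a Gaussian has regret $O(\tau d)$ per comparison. As in an interior-point method, the ``temperature'' $\tau$ falls by a factor of about $1-1/\sqrt d$ per step.

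The difficulty is that samples are informative only within about one standard deviation, while the correct mean can move by many standard deviations in one step. We therefore predict the next mean by linear extrapolation. To make the prediction accurate, we subject the covariance to \emph{friction}: the curvature must deviate slightly from its target in order to move the covariance. An energy argument shows that the velocity of the covariance then changes little in total. A bound in the Schatten $4/3$-norm transfers this stability to the mean.

Cyclic preferences cause two further problems. There is no objective function to serve as a potential, and the Jacobian has an antisymmetric part that can be far larger than the curvature. Our analysis of the path uses only monotonicity. It couples Gaussians with a \emph{symmetric} cross-covariance, which makes the antisymmetric part cancel. As a result it applies to every monotone operator.

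\begin{theorem}\label{thm:vi}
Let $G:\R^d\to\R^d$ be monotone with $|G|\le1$, let $\X$ be a nonempty closed convex subset of the unit ball, and let $\epsilon\in(0,\frac12)$. With $O(\sqrt d\,\log^{12}(d/\epsilon))$ rounds of $\mathrm{poly}(d/\epsilon)$ evaluations of $G$, one can find, with probability at least $1-\epsilon$, a point $\hat x\in\X$ such that
\[
\ip{G(y)}{\hat x-y}\le\epsilon\qquad\text{for all }y\in\X .
\]
If $G$ is a subgradient field of a convex function, or of a convex--concave game with $\X$ a product set, then $\hat x$ also has optimality gap, respectively duality gap, at most $\epsilon$.
\end{theorem}

Finally, the dependence on $d$ in both round bounds is necessary.

\begin{theorem}\label{thm:lb}
Let $\X$ be the unit ball and $1\le B\le c\sqrt{d/\log(dT)}$. For every algorithm with $B$ batches there is an instance $\psi(a,b)=u(a)-u(b)$, with $u$ concave, on which $\E[R(T)]\ge T/(16\sqrt B)$. Likewise, for $\epsilon\le1/d$, the task of Theorem~\ref{thm:vi} needs $\Omega(\sqrt{d/\log(d/\epsilon)})$ rounds of $\mathrm{poly}(d/\epsilon)$ evaluations.
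\end{theorem}

These results concern rounds, queries and regret. Between rounds our algorithm searches an exponentially large grid, and we make no claim about running time. We have not optimized the logarithms or the factor $d^4$, which is larger than in the best sequential bounds.

\section{Related Work}

Batched $K$-armed dueling bandits were introduced in~\cite{AGN}, and the bounds under a Condorcet winner were improved in~\cite{AGN2}. Batched multi-armed and linear bandits are treated in~\cite{GHRZ,EKMM}, and batched stochastic convex optimization in~\cite{DRY}. For continuous dueling bandits with a utility, \cite{YJ} obtained regret of order $T^{3/4}$, and \cite{Kum} obtained order $\sqrt T$, up to logarithms, under strong concavity and smoothness. The game-theoretic treatment of intransitive dueling bandits is due to~\cite{DHSSZ}.

For convex bandits with noisy values, regret $\mathrm{poly}(d)\sqrt T$ was first obtained with an ellipsoid method~\cite{AFHKR}. The sequential algorithms of~\cite{LG,FHLM} adapt a Gaussian to estimated curvature. They reach $\tO(d^{1.5}\sqrt T)$ in the unconstrained stochastic setting and $\tO(d^{3.5}\sqrt T)$ in the adversarial setting. Playing two adversarial algorithms against each other is the standard sequential approach to our problem.

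Parallel convex optimization goes back to Nemirovski~\cite{Nem}. Bubeck et al.~\cite{BJLLS} proved a lower bound of $\widetilde\Omega(\min\{\epsilon^{-2},\sqrt d\})$ rounds for minimization. They also gave an upper bound of $\tO(d^{1/3}\epsilon^{-2/3})$, which they conjectured to be optimal for $\epsilon\in[d^{-1},d^{-1/2}]$; Theorem~\ref{thm:vi} is stronger throughout that range. For games and monotone operators with $\epsilon\le1/d$, the best published bound we know is $\tO(d)$, from cutting planes with accuracy certificates~\cite{NOR}.

Several of our ingredients are known. Reweighting Gaussian samples to learn a whole neighborhood in one round appears in~\cite{BJLLS}. Lemma~\ref{lem:stable} is a variant of the Hessian stability lemma of~\cite{JST}. For a gradient field and without friction, our equations are those of Gaussian variational inference~\cite{OA}. The temperature schedule comes from path following~\cite{NN}, the energy argument is modeled on the proximal point method~\cite{Roc}, and the friction law is the hypentropy mirror map of~\cite{GHS}.

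\section{Algorithms for Batched Dueling Bandits}\label{sec:algs}

We first describe \gpath, which follows a path of Gaussians for a monotone operator. We then describe \gcomp, which runs \gpath\ using comparisons.

Let $\Lambda\ge2$ and $\nu\in[1/\Lambda,\Lambda]$ be known. A $C^1$ map $M:\R^n\to\R^n$ is \emph{regular} if, for all $z$,
\[
S(z):=\operatorname{sym}\nabla M(z)\succeq I/\Lambda,\qquad \|\nabla M(z)\|\le\Lambda,\qquad |M(z)-\nu z|\le\Lambda ,
\]
where $\operatorname{sym}J=(J+J^\top)/2$. Fix a partition of the coordinates into blocks such that every $S(z)$ is block diagonal; a single block is always allowed. The matrices $A,U,V$ used by the algorithm are block diagonal.

Throughout, $g$ is a standard Gaussian vector. The \emph{Gaussian $(x,A)$} is the law of $X=x+Ag$. Define
\[
m(x,A)=\E M(X),\qquad \bar S(x,A)=\E S(X),\qquad H(x,A)=A^\top\bar S(x,A)A .
\]
Gaussian integration by parts gives
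\begin{equation}\label{eq:stein}
H=\operatorname{sym}\E[A^\top M(X)g^\top],\qquad \E\ip{M(X)}{X-y}=\ip m{x-y}+\tr H .
\end{equation}

\subsection{Gaussian Path Following}

Given a target $\tau_*\in(0,1]$, let $\ell=\lceil C_0\log(n\Lambda/\tau_*)\rceil$. Here $C_0$ is a large absolute constant. No other constant depends on it, so we may always assume that $C/\ell$ is small. Set
\[
\delta=\frac1{10\sqrt n},\quad r_1=\ell^{-2},\quad r_2=\ell^{-3},\quad \hm=\frac{\ell^{-10}}n,\quad \xi=\frac{\ell^{-22}}{n^{3/2}},\quad p(v)=1-\frac{\operatorname{arsinh}(v/\delta)}\ell .
\]
We apply $p$ to symmetric matrices through their eigenvalues. Note that $0.9\le p(v)\le1.1$ for $|v|\le1/\hm$.

A \emph{state} consists of a Gaussian $(x,A)$, a temperature $\tau>0$, a symmetric velocity $V$ with $\|V\|\le1/\hm$, and a step length $h\in[\hm,1]$. Its \emph{residual} is
\[
F=\bigl(A^\top m(x,A)/\tau,\ \ H(x,A)/\tau-p(V)\bigr).
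\]
The state is \emph{valid} if $|F|\le\xi$. A valid state has $0.8\tau I\preceq H\preceq1.2\tau I$.

\paragraph{Candidates.} The possible successors of state $k$ are indexed by
\[
\Theta=\{\theta=(e,U):\ e\in\R^n,\ U\text{ symmetric},\ \ s(\theta):=\max(|e|/r_1,\,|U|/r_2)\le1\}.
\]
Let $h(\theta)=\min(2h_k,1)$ when $s(\theta)\le\frac12$. For larger $s(\theta)$, let $h(\theta)$ decrease linearly in $s(\theta)$, reaching $\hm$ at $s(\theta)=1$. With $h=h(\theta)$, candidate $\theta$ is the state
\begin{equation}\label{eq:cand}
x=x_k+\frac h{h_k}(x_k-x_{k-1})+A_ke,\qquad A=A_k(I+U),\qquad \tau=(1-\delta h)\tau_k,\qquad V=U/h .
\end{equation}
We write $F(\theta)$ for its residual. Thus $e$ is the error of linear extrapolation, and a candidate with large $e$ or $U$ takes a short step.

\paragraph{Seeds.} The algorithm finds a valid candidate by successive elimination from an active set $\A$. The vectors $(h(\theta)/h_k)A_k^{-1}(x_k-x_{k-1})$ lie on a line segment. Cut it into the fewest possible pieces of length at most one. For each piece that contains an active candidate, choose one such candidate as the \emph{seed} of that piece. Samples from a seed's Gaussian are used to estimate the residuals of all active candidates in its piece. An estimate is \emph{correct} if $|\widehat F(\theta)-F(\theta)|\le\gamma/8$, where $\gamma$ is the current tolerance. See Algorithm~\ref{alg:path}.

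\begin{algorithm}
\caption{\gpath\ (\textsc{Gaussian Path Following with Friction})}\label{alg:path}
\begin{algorithmic}[1]
\State $\sigma\gets2\Lambda^2/\xi$,\ \ $(x_0,A_0,\tau_0,V_0,h_0)\gets(0,\sigma I,\nu\sigma^2,0,\hm)$,\ \ state $-1\gets$ state $0$,\ \ $k\gets0$
\While{$\tau_k>\tau_*$}
\State $\A\gets$ an $e^{-2\ell}$-net of $\Theta$ of size $e^{O(n^2\ell)}$,\ \ $\gamma\gets e^\ell$
\While{$\gamma>\xi$}
\State choose seeds, sample from them, and compute $\widehat F(\theta)$ for all $\theta\in\A$ \Comment{one round}
\State $\A\gets\{\theta\in\A:|\widehat F(\theta)|\le\gamma/4\}$,\ \ $\gamma\gets\gamma/2$ \Comment{elimination}
\EndWhile
\State state $k+1\gets$ any candidate in $\A$,\ \ $k\gets k+1$
\EndWhile
\State \Return state $k$
\end{algorithmic}
\end{algorithm}

We prove the following guarantee in \S\ref{sec:rounds}.

\begin{theorem}\label{thm:path}
Let $M$ be regular, and suppose that every estimate is correct. Then every state of \gpath\ is valid, every round has $O(\sqrt n)$ seeds, and every seed has $|F(\theta)|\le\gamma$. The algorithm stops after $O(\ell^{12}\sqrt n)$ rounds.
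\end{theorem}

If $\A$ becomes empty, or the bound on rounds or seeds is exceeded, we stop the algorithm and return its current state.

\subsection{Gaussian Comparisons Algorithm}\label{sec:gcomp}

We now turn $\psi$ into a regular operator on $\R^n$, with $n=2d$. By John's theorem, after an affine change of variables $\X$ contains the unit ball and lies in the ball of radius $d$. Let $\epsilon=1/(10T)$. Let $\zeta,\zeta'$ be independent copies of a symmetric random vector with $|\zeta|\le\epsilon$. We take its density to be smooth, with derivatives of order at most two of $L^1$ norm $\mathrm{poly}(d/\epsilon)$; a product of one-dimensional bumps will do. With $\Pi$ the Euclidean projection onto $(1-2\epsilon)\X$, put
\[
\psi_0(a,b)=\E\,\psi(a+\zeta,b+\zeta'),\qquad \rho(a)=\E\,\Pi(a+\zeta).
\]
The map $\rho$ takes values in $(1-2\epsilon)\X$ and is the identity on $(1-3\epsilon)\X$. The first two derivatives of $\rho$, and of $\psi_0$ on the range of $\rho$, are bounded by $\mathrm{poly}(dT)$.

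The Hessian of $a\mapsto\psi_0(\rho(a),\rho(b))$ is a negative semidefinite matrix plus $\sum_i\partial_i\psi_0\,\nabla^2\rho_i(a)$. The latter term vanishes on $(1-3\epsilon)\X$, and elsewhere has norm at most a known $\Lambda_1=\mathrm{poly}(dT)$. We cancel it with a penalty. Let $\pi$ be the Minkowski functional of $\X$, and define
\[
\Phi(a)=\frac{\Lambda_1d^2}\epsilon\,\E\Bigl(\pi(a+\zeta)+\frac{\epsilon|a+\zeta|^2}{d^2}-1+5\epsilon\Bigr)_++\frac{\epsilon|a|^2}{d^2}.
\]
The first term is smooth, convex and nonnegative. It vanishes on $(1-7\epsilon)\X$, and its Hessian is at least $2\Lambda_1I$ outside $(1-3\epsilon)\X$. It differs from $\Lambda_1|a|^2$ by a $\mathrm{poly}(dT)$-Lipschitz function. Hence
\[
L(z_1,z_2)=\psi_0(\rho(z_1),\rho(z_2))-\Phi(z_1)+\Phi(z_2)
\]
is strongly concave in $z_1$ and strongly convex in $z_2$. The operator $M=(-\nabla_1L,\nabla_2L)$ is regular, with two blocks, $\nu=2\Lambda_1+2\epsilon/d^2$ and $T\le\Lambda\le\mathrm{poly}(dT)$.

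To \emph{play} $z=(z_1,z_2)$ means to compare $\rho(z_1)+\zeta$ with $\rho(z_2)+\zeta'$. Both actions lie in $\X$. The outcome, coded as $O=\pm\frac12$, has mean $\psi_0(\rho(z_1),\rho(z_2))$.

Algorithm \gcomp\ runs \gpath\ on $M$ with $\tau_*=n^3/\sqrt T$. We may assume $\tau_*\le1$, since otherwise Theorem~\ref{thm:main} is trivial. It performs comparisons as follows, stopping whenever time $T$ is reached.
\begin{itemize}
\item A round with $\gamma\tau_k\ge10$ makes no comparisons.
\item Any other round plays $\lceil Cn^2\ell/(\gamma\tau_k)^2\rceil$ \emph{groups} for each seed. A group consists of $\lceil\gamma\ell^3\rceil$ independent draws from $(x_k,A_k)$, followed by one draw from the seed's Gaussian. Only the last draw is used for estimation (Lemma~\ref{lem:good}). The others offset its regret.
\item After \gpath\ returns, one last batch plays independent draws from the returned Gaussian.
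\end{itemize}

\section{Analysis of the Number of Rounds}\label{sec:rounds}

The \emph{frame} of a Gaussian $(x,A)$ is obtained by replacing $M$ with $z\mapsto A^\top M(x+Az)$. This makes the Gaussian standard. It preserves monotonicity, and also the property that $S(z)\preceq\Lambda^2S(z')$ for all $z,z'$. \emph{Frame $k$} is the frame of $(x_k,A_k)$, with the operator further divided by $\tau_k$. Within a frame, for symmetric $U$, we write $m[x,U]$ for $m(x,I+U)$, and likewise for $\bar S$ and $H$.

If state $k$ is valid, then in frame $k$ the quantities $m_0=m[0,0]$ and $H_0=H[0,0]$ satisfy
\begin{equation}\label{eq:valid}
|m_0|\le\xi,\qquad |H_0-p(V_k)|\le\xi .
\end{equation}
In the same frame, valid states $k\pm1$ have $|m|\le2\xi$ and $\|H\|\le2$.

\subsection{Inequalities for Gaussian Averages}

\begin{lemma}\label{lem:stable}
In the frame of any Gaussian, let $E$ be symmetric and let $\dot S$ be the derivative of $s\mapsto\bar S[se,sE]$ at $0$. Then $\pm\dot S\preceq C\ell(|e|+|E|)\,\bar S[0,0]$. Consequently, in frame $k$ of a valid state, $\bar S[e,E]$ and $H[e,E]$ lie between $\frac12I$ and $2I$ whenever $|e|,|E|\le3r_1$.
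\end{lemma}
\begin{proof}
Differentiating the density gives $\dot S=\E[S(g)q(g)]$, where $q(g)=\ip eg+g^\top Eg-\tr E$. As $q$ has degree two, Gaussian hypercontractivity bounds its $L^\ell$ norm by $C\ell(|e|+|E|)$. For a vector $a$, the variable $w=a^\top S(g)a$ lies in $[0,\Lambda^2\E w]$. So its $L^{\ell/(\ell-1)}$ norm is at most $\Lambda^{2/\ell}\E w\le2\E w$, and H\"older's inequality gives the first claim.

For the second claim, apply the first along the segment $[se,sE]$, $0\le s\le1$. In the frame at $s$, the direction is $(I+sE)^{-1}(e,E)$. Hence $\log a^\top\bar Sa$ changes by $O(\ell r_1)=O(1/\ell)$ in total.
\end{proof}

The next lemma limits how strongly a change of covariance can act on the mean.

\begin{lemma}\label{lem:drag}
In the frame of any Gaussian, and for any symmetric $E$,
\[
Q(E):=\E[(Eg)^\top S(g)Eg]\le C\ell^3\,\|H[0,0]\|\,\|E\|_{4/3}^2 .
\]
\end{lemma}
\begin{proof}
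Since $(I+sE)E$ is symmetric, integration by parts gives
\[
\E\ip{M((I+sE)g)}{Eg}=\ip{\bar S[0,sE]}{(I+sE)E}.
\]
Differentiate at $0$ and write $H=H[0,0]$. By Lemma~\ref{lem:stable},
\[
Q(E)=\ip{\dot S}E+\ip H{E^2}\le C\ell\,\|H\|\,|E|\,\|E\|_1 .
\]
Now order the eigenvalues of $E$ by decreasing absolute value. The $i$-th has absolute value at most $i^{-3/4}\|E\|_{4/3}$. Let $E_j$ retain those with $2^j\le i<2^{j+1}$. Then $\|E_j\|_1\le2^{j/4}\|E\|_{4/3}$ and $|E_j|\le2^{-j/4}\|E\|_{4/3}$, so $Q(E_j)\le C\ell\|H\|\|E\|_{4/3}^2$. There are at most $\ell$ pieces, and $\sqrt Q$ is a seminorm because $S\succeq0$.
\end{proof}

\begin{lemma}\label{lem:mono}
Work in frame $k$ of a valid state, and let $U,U'$ be symmetric with $|U|,|U'|\le3r_2$.
\begin{enumerate}
\item[(a)] For all $x,x'$,
\[
\ip{m[x',U]-m[x,0]}{x'-x}+\ip{H[x',U]}{(I+U)^{-1}U}-\ip{H[x,0]}U\ \ge\ 0 .
\]
\item[(b)] If $x=0$ and $|x'|\le3r_1$, the left side of (a) is at least $\frac14|x'|^2-C\ell^3\|U\|_{4/3}^2$.
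\item[(c)] For all $x,x'$, let $m,H$ be the values at $[x,U]$ and $m',H'$ the values at $[x',U']$. Then
\[
\ip{m'-m}{x'-x}+\ip{H'-H}{U'-U}\ \ge\ -C(\|H\|+\|H'\|)\,r_2^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $X=x+g$ and $X'=x'+(I+U)g$. By integration by parts, the left side equals $\E\ip{M(X')-M(X)}{X'-X}$, which is nonnegative.

(b) With $X_s=sx'+(I+sU)g$, the same expectation equals
\[
\int_0^1\E\bigl[(x'+Ug)^\top S(X_s)(x'+Ug)\bigr]\,ds .
\]
The integrand is at least $\frac12x'^\top\bar S[sx',sU]x'-\E[(Ug)^\top S(X_s)Ug]$. The subtracted term is $Q((I+sU)^{-1}U)$ in the frame of $X_s$. Apply Lemmas~\ref{lem:stable} and~\ref{lem:drag}.

(c) Let $\Sigma=(I+U)^2$, $\Sigma'=(I+U')^2$ and $\Delta=\Sigma'-\Sigma$. Take jointly Gaussian $X,X'$ with the given marginals and with cross-covariance $\Gamma=\frac12(\Sigma+\Sigma')-\Delta^2$. Such a pair exists. Indeed, it requires $\frac12(X+X')$ to have covariance $\frac12(\Sigma+\Sigma'-\Delta^2)\succeq\frac12I$, and $X'-X$ to have covariance $2\Delta^2$, with cross-covariance $\Delta/2$ between the two. The Schur complement is at least $2\Delta^2-\Delta^2/2\succeq0$.

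The matrices $\Sigma-\Gamma$ and $\Sigma'-\Gamma$ are symmetric, so integration by parts involves only the symmetric part of $\nabla M$:
\[
0\le\E\ip{M(X')-M(X)}{X'-X}=\ip{m'-m}{x'-x}+\ip{\bar S'-\bar S}{\Delta/2}+\ip{\bar S'+\bar S}{\Delta^2}.
\]
Both $\Delta^2$ and $\Delta/2-(U'-U)$ have Schatten $1$-norm $O(r_2^2)$. Also $\|\bar S\|\le2\|H\|$ and $|H-\bar S|\le Cr_2\|H\|$, and similarly for $H'$. The claim follows.
\end{proof}

\subsection{The Energy}

For a velocity $V$, define
\[
P=\operatorname{arsinh}(V/\delta),\qquad Y=\sqrt{\delta/2}\,e^{P/2},\qquad Z=\sqrt{\delta/2}\,e^{-P/2}.
\]
Then $V=Y^2-Z^2$ and $Y^2+Z^2=\sqrt{\delta^2I+V^2}$. We use an \emph{energy} and a squared distance between velocities:
\[
K(V)=\tr(Y^2+Z^2)\ge\|V\|_1,\qquad D(V,V')=|Y-Y'|^2+|Z-Z'|^2 .
\]

\begin{lemma}\label{lem:matrix}
For symmetric $V,V',V''$ of operator norm at most $1/\hm$:
\begin{enumerate}
\item[(a)] $\ip{p(V')-p(V)}{V'}\le\bigl(K(V)-K(V')-D(V,V')\bigr)/\ell$;
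\item[(b)] $\|V'-V\|_{4/3}^2\le C\,D(V,V')\,(1+|V|+|V'|)$;
\item[(c)] $|\ip{p(V'')-p(V)}{V'-V}|\le C\bigl(D(V,V')+D(V,V'')\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha_i$ and $\beta_j$ be the eigenvalues of $P$ and $P'$, and let $w_{ij}$ be the squared inner products of their unit eigenvectors. Then $\tr f_1(P)f_2(P')=\sum_{ij}w_{ij}f_1(\alpha_i)f_2(\beta_j)$ for any functions $f_1,f_2$.

(a) From $e^s\ge1+s$ at $s=(\alpha-\beta)/2$ we get
\[
e^\alpha-e^\beta-e^\beta(\alpha-\beta)\ge(e^{\alpha/2}-e^{\beta/2})^2 .
\]
Apply this to $(\alpha_i,\beta_j)$ and to $(-\alpha_i,-\beta_j)$, and sum with weights $\delta w_{ij}/2$. This gives $K(V)-K(V')-\ip{V'}{P-P'}\ge D(V,V')$. Finally, $p(V')-p(V)=(P-P')/\ell$.

(b) We have $Y'^2-Y^2=(Y'-Y)Y'+Y(Y'-Y)$ and $\|Y\|_4^4\le n\delta^2+|V|^2\le1+|V|^2$. Apply H\"older's inequality with $\frac34=\frac12+\frac14$. The same argument works for $Z$.

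(c) Let $J=p(V'')-p(V)$, so that $\|J\|\le1$, and let $\Delta=Y'-Y$. Since $Y'^2-Y^2=\Delta Y+Y\Delta+\Delta^2$,
\[
|\ip J{Y'^2-Y^2}|\le2|JY|\,|\Delta|+|\Delta|^2 .
\]
Now let $\beta_j$ and $w_{ij}$ refer to $P''$. We have $|\alpha_i-\beta_j|/\ell\le\min(1,|\alpha_i-\beta_j|)\le3|e^{\pm(\beta_j-\alpha_i)/2}-1|$ for either sign. Therefore
\[
|JY|^2=\sum_{ij}w_{ij}\,\frac{(\alpha_i-\beta_j)^2}{\ell^2}\cdot\frac\delta2e^{\alpha_i}\le9\,|Y''-Y|^2 .
\]
Again the same argument works for $Z$.
\end{proof}

In Lemmas~\ref{lem:move}--\ref{lem:count}, we consider any sequence of valid states $0,\dots,N$ generated by~\eqref{eq:cand} from the initial state, with $\tau_k>\tau_*$ for $k<N$. Write $(e_k,U_k)$ for the candidate that produced state $k$, so that $U_k=h_kV_k$. Put $K_k=K(V_k)$ and $D_k=D(V_{k-1},V_k)$.

\begin{lemma}\label{lem:move}
In frame $k$, and also in frame $k+1$, the distance between $x_k$ and $x_{k+1}$ is at most
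\[
C\bigl(\|U_{k+1}\|_1^{1/2}+\|U_{k+1}\|_1/r_1+\xi\bigr)\le\sqrt n .
\]
\end{lemma}
\begin{proof}
In frame $k$, write state $k+1$ as $[x',U]$. Let $u$ point along $x'$ and have length $\min(r_1,|x'|/2)$. By Lemma~\ref{lem:mono}(a) with $x=u$, and Lemma~\ref{lem:stable},
\[
\ip{m[u,0]-m[x',U]}{x'-u}\le C\|U\|_1 .
\]
Since $\bar S\succeq\frac12I$ between $0$ and $u$, the left side is at least $(|u|/2-3\xi)(|x'|-|u|)$. Thus either $|x'|\le24\xi$ or $|u|\,|x'|\le C\|U\|_1$. This proves the first bound, as lengths in the two frames agree within a factor of $2$. The second bound follows from $\|U\|_1\le r_2\sqrt n$.
\end{proof}

Define the \emph{cost} of step $k$ by $c_0=h_0$ and
\[
c_k=(K_{k-1}-K_k)/\ell+2h_k+\ell^{-11}\qquad(k\ge1).
\]

\begin{lemma}\label{lem:energy}
For every $k$,
\[
h_k+\tfrac14|U_k|^2+D_k/\ell\le c_k\qquad\text{and}\qquad\ip{p(V_k)-p(V_{k-1})}{U_k}\le c_k .
\]
\end{lemma}
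\begin{proof}
The case $k=0$ is trivial. For $k\ge1$, work in frame $k-1$ and abbreviate $U=U_k$, $h=h_k$. By Lemma~\ref{lem:mono}(a), validity and Lemma~\ref{lem:move},
\[
0\le C\xi\sqrt n+(1-\delta h)\ip{p(V_k)}{(I+U)^{-1}U}-\ip{p(V_{k-1})}U .
\]
Since $(I+U)^{-1}U=U-(I+U)^{-1}U^2$, the first inner product is at most $\ip{p(V_k)}U-\frac12|U|^2$. Its product with $\delta h$ has absolute value at most $h|U|\le h^2+\frac14|U|^2$. Divide by $h$, and use $C\xi\sqrt n/\hm\le\ell^{-11}$, to obtain
\[
\frac{|U|^2}{4h}\le\ip{p(V_k)-p(V_{k-1})}{V_k}+h+\ell^{-11}.
\]
Lemma~\ref{lem:matrix}(a) and $h\le1$ now give the first claim. The same lemma bounds the inner product in this display by $c_k$. Since $c_k\ge0$ and $h\le1$, the second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}

The main step is to show that extrapolation can fail only at a cost.

\begin{lemma}\label{lem:predict}
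For $0\le k<N$, we have $|e_{k+1}|^2\le C\ell^4(c_k+c_{k+1})+Cr_2^2$.
\end{lemma}
\begin{proof}
Work in frame $k$. Let $x_\pm$ and $H_\pm$ be the means and the values of $H$ for states $k\pm1$. Put $U_+=h_{k+1}V_{k+1}$ and $U_-=-h_kV_k$. The factor of state $k+1$ is $I+U_+$. The factor of state $k-1$ is $(I-U_-)^{-1}$, which is within $2r_2^2$ of $I+U_-$ in Schatten $1$-norm.

Let $\omega_+=h_k/(h_k+h_{k+1})\ge\frac13$ and $\omega_-=1-\omega_+$. Define
\[
(w,W)=\frac{\omega_+}2\bigl(e_{k+1},\ h_{k+1}(V_{k+1}-V_k)\bigr).
\]
Then $|w|\le r_1$ and $|W|\le3r_2$. By~\eqref{eq:cand}, $\sum_\pm\omega_\pm(x_\pm,U_\pm)=2(w,W)$.

Apply Lemma~\ref{lem:mono}(c) to $[w,W]$ and each of the states $k\pm1$. Since $|x_\pm|\le\sqrt n$, the terms involving $m$ at those states are $O(\xi\sqrt n)=O(r_2^2)$. Thus
\[
\ip{m[w,W]}{w-x_\pm}+\ip{H[w,W]-H_\pm}{W-U_\pm}\ge-Cr_2^2 .
\]
Averaging with the weights $\omega_\pm$ and rearranging gives
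\begin{equation}\label{eq:three}
\ip{m[w,W]}w+\ip{H[w,W]-H_0}W\ \le\ \sum_\pm\omega_\pm\ip{H_\pm-H_0}{U_\pm-W}+Cr_2^2 .
\end{equation}

\paragraph{The left side.} By Lemma~\ref{lem:mono}(b), \eqref{eq:valid} and $(I+W)^{-1}W\preceq W$, the left side of~\eqref{eq:three} is at least
\[
\tfrac14|w|^2-C\ell^3\|W\|_{4/3}^2-\xi .
\]
Since $h_{k+1}\le\min(1,2h_k)$, we have $h_{k+1}(1+|V_k|+|V_{k+1}|)\le2$. So Lemmas~\ref{lem:matrix}(b) and~\ref{lem:energy} give $\|W\|_{4/3}^2\le CD_{k+1}\le C\ell c_{k+1}$.

\paragraph{The right side.} By validity and $\delta\sqrt n\le1$, the matrix $H_\pm-H_0$ differs from $p(V_{k\pm1})-p(V_k)$ by $O(h_k+h_{k+1}+\xi)$ in Frobenius norm. This difference contributes $O(c_k+c_{k+1}+r_2^2)$. Next, Lemma~\ref{lem:energy} gives
\[
\ip{p(V_{k\pm1})-p(V_k)}{U_\pm}\le c_k+c_{k+1}.
\]
Finally, Lemma~\ref{lem:matrix}(c) gives
\[
|\ip{p(V_{k\pm1})-p(V_k)}W|\le C(D_k+D_{k+1})\le C\ell(c_k+c_{k+1}).
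\]
Substituting these bounds into~\eqref{eq:three} and using $|w|\ge|e_{k+1}|/6$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:count}
We have $N\le C\ell^{11}\sqrt n$ and $K_N\le C\ell^2\sqrt n$.
\end{lemma}
\begin{proof}
Since $\log(\tau_0/\tau_*)\le\ell$, we have $\sum_{k=1}^Nh_k\le\ell/\delta+1$. Also $K_0=n\delta$. The costs therefore telescope to
\begin{equation}\label{eq:total}
K_N/\ell+\sum_{k=0}^Nc_k\le C\ell\sqrt n+N\ell^{-11}.
\end{equation}
Suppose $h_{k+1}\ne2h_k$. Then $h_{k+1}=1$, or $|U_{k+1}|>r_2/2$, or $|e_{k+1}|>r_1/2$. In each case $c_k+c_{k+1}\ge\ell^{-9}$, by Lemma~\ref{lem:energy} in the first two cases and by Lemma~\ref{lem:predict} in the third.

Because $2^\ell\hm>1$, this happens at least once in any $\ell$ consecutive steps. Hence
\[
\lfloor N/\ell\rfloor\,\ell^{-9}\le2\sum_kc_k\le C\ell\sqrt n+2N\ell^{-11},
\]
which gives the bound on $N$. The bound on $K_N$ then follows from~\eqref{eq:total}.
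\end{proof}

It remains to show that the path can always be continued.

\begin{lemma}\label{lem:exist}
Suppose that \gpath\ has produced valid states $0,\dots,k$. Then some $\theta\in\Theta$ has $F(\theta)=0$.
\end{lemma}
\begin{proof}
Work in frame $k$. The continuous field
\[
\widetilde F(\theta)=\bigl(m,\ H-(1-\delta h)p(U/h)\bigr),
\]
evaluated at candidate $\theta$, has the same zeros as $F$. By Brouwer's theorem, the projection of $\theta-\widetilde F(\theta)$ onto $\Theta$ equals $\theta$ for some $\theta=(e,U)$. This point satisfies $\ip{\widetilde F(\theta)}{\theta-\theta'}\le0$ for all $\theta'\in\Theta$. If it is interior, it is a zero. So suppose that $s(\theta)=1$, in which case $h=\hm$.

The mean of the candidate is $x=v+e$, where $v=(\hm/h_k)A_k^{-1}(x_k-x_{k-1})$. Lemma~\ref{lem:count} gives
\[
\hm\|V_k\|_1\le\hm K_k\le C\ell^{-8}/\sqrt n .
\]
Hence $|v|\le C\ell^{-4}\le r_1/2$ by Lemma~\ref{lem:move}. Take $\theta'=(-v,0)$, and let $\beta$ be the left side of Lemma~\ref{lem:mono}(a) for the pair $[0,0]$ and $[x,U]$. Then
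\[
\ip{\widetilde F(\theta)}{\theta-\theta'}=\beta+\ip{H[x,U]}{(I+U)^{-1}U^2}+\ip{m_0}x+\ip{H_0-(1-\delta\hm)p(U/\hm)}U .
\]
By Lemma~\ref{lem:matrix}(a), $\ip{p(V_k)-p(U/\hm)}U\ge-\hm K_k$. Together with~\eqref{eq:valid}, this shows that the last two terms add up to at least $-C\ell^{-8}/\sqrt n$.

Since $\|U\|_{4/3}^2\le\sqrt n\,|U|^2$, the first two terms add up to at least
\[
\max\bigl\{0,\ \tfrac14|x|^2-C\ell^3\sqrt n\,|U|^2\bigr\}+\tfrac14|U|^2 .
\]
Either $|U|=r_2$ or $|x|\ge r_1/2$, so this is at least $c\,\ell^{-7}/\sqrt n$. Thus $\ip{\widetilde F(\theta)}{\theta-\theta'}>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
By~\eqref{eq:stein} and Bessel's inequality, the initial state has $|A_0^\top m|\le\sigma\Lambda$ and $|H-\tau_0I|\le\sigma\Lambda$. It is therefore valid.

Suppose that states $0,\dots,k$ are valid. By Lemma~\ref{lem:move}, the segment that defines the seeds has length at most $2\sqrt n$. Since $H\succeq A_k^\top A_k/\Lambda$, we have $\|A_k\|^2\le2\Lambda\tau_k$, so the operator in frame $k$ is $2\Lambda^2$-Lipschitz. By~\eqref{eq:stein}, both $|F|$ and the Lipschitz constant of $F$ on $\Theta$ are at most $\mathrm{poly}(n\Lambda\ell)\le e^\ell$. By Lemma~\ref{lem:exist}, the net then contains a point $\theta^*$ with $|F(\theta^*)|\le\xi/8$.

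With correct estimates, $\theta^*$ is never eliminated. Every survivor of a round has $|F|\le3\gamma/8$, so the bound $|F|\le\gamma$ on $\A$ persists when $\gamma$ is halved. Hence state $k+1$ exists and is valid. Each step takes $O(\ell)$ rounds, and Lemma~\ref{lem:count} bounds the number of steps.
\end{proof}

\section{Regret Analysis}

We now prove Theorem~\ref{thm:main}. Here $\ell=\Theta(\log(dT))$. The \emph{good event} is the event that every estimate is correct.

We use the mean estimator of Lugosi and Mendelson~\cite{LM}. Given $N\ge C\log(2/\eta)$ independent copies of a random vector with covariance $\Sigma$, its error is at most $C\sqrt{(\tr\Sigma+\|\Sigma\|\log(2/\eta))/N}$ with probability at least $1-\eta$.

\begin{lemma}\label{lem:good}
The estimates in \gcomp\ can be computed so that the good event has probability at least $1-1/T$.
\end{lemma}
\begin{proof}
Let $X=x+Ag$ be the Gaussian of an active candidate, and let $J=\operatorname{diag}(-I,I)$. As $A$ commutes with $J$, integration by parts gives
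\[
(A^\top m,\ H)=\E[L(X)\,\chi(g)],\qquad\text{where }\chi(g)=\bigl(Jg,\ \operatorname{sym}(J(gg^\top-I))\bigr).
\]
The contribution of $\Phi$ is known. The remaining part is $\E[O\chi(g)]$, where $O$ is the outcome of playing $X$. It has norm at most $1$ by Bessel's inequality. If $\gamma\tau_k\ge10$, replacing it by zero therefore yields a correct estimate.

Otherwise, let $\lambda$ be the ratio of the candidate's density to that of its seed. For $X$ drawn from the seed, $\lambda(X)\,O\,\chi(A^{-1}(X-x))$ is an unbiased estimate of the remaining part. In the seed's frame, the candidate has a mean of norm at most $2$, and a covariance within $O(r_2)$ of $I$ in Frobenius norm. The Gaussian integral $\E\lambda^3$ is thus $O(1)$. By Cauchy--Schwarz and hypercontractivity, every unit linear functional of the estimate has variance $O(1)$. So $\|\Sigma\|=O(1)$ and $\tr\Sigma=O(n^2)$.

Apply the estimator of~\cite{LM} with $\eta=e^{-\ell}/|\A|$. The number of groups suffices to make all estimates in the round correct with probability at least $1-e^{-\ell}$. A union bound over the $O(\ell^{12}\sqrt n)$ rounds completes the proof.
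\end{proof}

For $z,y\in\R^n$, let $\gap(z;y)=L(y_1,z_2)-L(z_1,y_2)$. A seed can do badly against a distant $y$. The next lemma shows that the current state does well against exactly those $y$.

\begin{lemma}\label{lem:gap}
Suppose that states $0,\dots,k$ are valid, and let $R_y=|A_k^{-1}(y-x_k)|$.
\begin{enumerate}
\item[(a)] If $X$ is drawn from a candidate with $|F|\le\gamma$, then $\E\gap(X;y)\le C\tau_k(n+\gamma\sqrt n+\gamma R_y)$.
\item[(b)] If $X$ is drawn from $(x_k,A_k)$, then $\E\gap(X;y)\le\tau_k(3n-r_1R_y/4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Concavity and convexity give $\gap(z;y)\le\ip{M(z)}{z-y}$. Now use~\eqref{eq:stein}. The candidate has $\tr H\le\tau_k(2n+\gamma\sqrt n)$ and $|A^\top m|\le\gamma\tau_k$. By Lemma~\ref{lem:move}, $|A^{-1}(x-y)|\le C(R_y+\sqrt n)$.

(b) Work in frame $k$, dividing $L$ by $\tau_k$. Since $A_k$ is block diagonal, $L$ remains concave--convex. Let $f(u)=\E L(g_1,u)$ and $\bar f(u)=\E f(u+g_2)$. Averaging the tangent planes of $f$ at $u+g_2$ gives
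\[
f(y_2)\ge\bar f(u)+\ip{\nabla\bar f(u)}{y_2-u}-\tr\nabla^2\bar f(u).
\]
We have $|\nabla\bar f(0)|\le\xi$. By Lemma~\ref{lem:stable}, $\frac12I\preceq\nabla^2\bar f(u)\preceq2I$ for $|u|\le r_1$. Take $u=r_1y_2/|y_2|$ if $|y_2|\ge r_1$, and $u=0$ otherwise. In both cases,
\[
\E L(g_1,y_2)\ge\E L(g)+r_1|y_2|/4-3d .
\]
Symmetrically, $\E L(y_1,g_2)\le\E L(g)-r_1|y_1|/4+3d$. Subtracting proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of batches follows from Theorem~\ref{thm:path} and the stopping rule after it.

\paragraph{From regret to gaps.} For $y\in\X$, let $y'=(1-7\epsilon)y$ and $\phi_y(b)=\E\,\psi(y'+\zeta,b)$. Since $\zeta/(7\epsilon)\in\X$, concavity gives $\psi(y,b)\le\phi_y(b)+7\epsilon$. Moreover $\rho(y')=y'$, $\Phi(y')\le\epsilon$ and $\Phi\ge0$. Hence, if $X_t$ is the point played at time $t$,
\[
\E[\phi_y(a_t)+\phi_y(b_t)\mid X_t]\le\gap(X_t;(y',y'))+2\epsilon .
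\]
The function $\phi_y$ is bounded by $\frac12$ and is $\mathrm{poly}(dT)$-Lipschitz in $y$. Apply Azuma's inequality on a net of $\X$. With probability at least $1-1/T$,
\begin{equation}\label{eq:reg}
R(T)\le\sup_{y\in\R^n}\ \frac12\sum_{t=1}^T\E_t\gap(X_t;y)+O(\sqrt{dT\ell}),
\end{equation}
where $\E_t$ is the expectation over the Gaussian used at time $t$. We bound the sum on the good event, for an arbitrary $y$.

\paragraph{Bounding the path-following rounds.} A group has $\lceil\gamma\ell^3\rceil$ draws from the current state, and $\gamma\ell^3r_1/4\ge C\gamma$. By Lemma~\ref{lem:gap}, the terms in $R_y$ therefore have a nonpositive sum, and the group contributes at most $C\tau_kn\ell^3(1+\gamma)$. This also holds for a group cut short by the horizon, because the seed's draw comes last.

A round has $O(\sqrt n)$ seeds and $O(n^2\ell/(\gamma\tau_k)^2)$ groups per seed. Since $\gamma>\xi$ and $\tau_k>\tau_*$, it contributes
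\[
O\Bigl(\frac{\ell^4n^{7/2}}{\xi^2\tau_*}\Bigr)=\tO(n^{13/2}/\tau_*).
\]
All rounds together contribute $\tO(n^7/\tau_*)$.

\paragraph{Bounding the last batch.} By Lemma~\ref{lem:gap}(b), the last batch contributes at most $3n\tau_*T$.

\medskip
With $\tau_*=n^3/\sqrt T$, both contributions to~\eqref{eq:reg} are $\tO(d^4\sqrt T)$. The two failure events add $O(1)$ to the expected regret.
\end{proof}

\section{Games and Monotone Operators}

\begin{proof}[Proof of Theorem~\ref{thm:vi}]
Let $\epsilon_0=\epsilon/10$, and take $\zeta$ as in \S\ref{sec:gcomp} with $|\zeta|\le\epsilon_0$. Put
\[
G_1=G+3\nabla\dist(\cdot,\X),\qquad M(z)=\E\,G_1(z+\zeta)+\epsilon_0z .
\]
Then $M$ is regular with one block, $n=d$, $\nu=\epsilon_0$ and $\Lambda=\mathrm{poly}(d/\epsilon)$. Run \gpath\ with $\tau_*=\epsilon_0^2/(2d\Lambda)$.

We estimate $(A^\top m,H)$ through~\eqref{eq:stein}, from evaluations of $G_1(X+\zeta)$ reweighted as in Lemma~\ref{lem:good}. Since $|G_1|\le4$ and $\|A\|^2=O(\Lambda\tau_k)$, the resulting estimates of $F$ have variance $\mathrm{poly}(d/\epsilon)$. So $\mathrm{poly}(d/\epsilon)$ evaluations per round make all estimates correct with probability at least $1-\epsilon$.

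The returned state $(x,A,\tau)$ is valid and has $\tau\le\tau_*$. From $H\preceq\Lambda A^\top A$ we get $\|A^{-1}\|^2\le2\Lambda/\tau$. Hence $|m|\le\epsilon_0$ and $\tr H\le\epsilon_0$. By~\eqref{eq:stein}, for every $y\in\X$,
\[
\E\ip{M(X)}{X-y}\le\epsilon_0\bigl(3+\dist(x,\X)\bigr).
\]
Let $\Gamma$ be any convex $2$-Lipschitz function with $\Gamma(z)\le\ip{G(z)}{z-y}$ for all $z$. Then $\ip{G_1(z)}{z-y}\ge\Gamma(z)+3\dist(z,\X)$. Since $\ip z{z-y}\ge-\frac14$, Jensen's inequality gives
\[
\E\ip{M(X)}{X-y}\ge\Gamma(x)+3\dist(x,\X)-5\epsilon_0 .
\]
So the projection $\hat x$ of $x$ onto $\X$ has $\Gamma(\hat x)\le8\epsilon_0$. The three conclusions follow by taking $\Gamma(z)$ to be $\ip{G(y)}{z-y}$, or $f(z)-f(y)$ for a convex function $f$, or $\gap(z;y)$ for the given game.
\end{proof}

\section{Lower Bound}

We use a simplified form of the shielded Nemirovski function of~\cite{BJLLS}. The argument is theirs, and we include it to cover comparisons and unrestricted queries.

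\paragraph{Family of instances.} Let $v_1,\dots,v_B$ be uniformly random orthonormal vectors. Set $\eta=1/(24B)$ and $\kappa=2/\sqrt B$. For $k\le B$, define
\begin{align*}
W_k(x)&=\max\bigl\{\ip wx:\ |w|\le1,\ |\ip w{v_i}|\le\eta\text{ for }i\le k\bigr\}-\kappa,\\
f_k(x)&=\max\Bigl\{W_k(x),\ \max_{i\le k}\bigl(\ip{v_i}x-4i\eta\kappa\bigr)\Bigr\}.
\end{align*}
The function $f=f_B$ is convex and $1$-Lipschitz. We take the utility $u=-f/4$. The point $x^*=-B^{-1/2}\sum_iv_i$ has $f(x^*)\le-1/\sqrt B$.

Let $z$ be the component of $x$ orthogonal to $v_1,\dots,v_{k-1}$. Call $x$ \emph{$k$-generic} if $|\ip z{v_i}|\le\eta|z|$ for all $i\ge k$.

\begin{lemma}\label{lem:generic}
If $x$ is $k$-generic, then $f(x)=f_k(x)\ge-1/(2\sqrt B)$.
\end{lemma}
\begin{proof}
The shortest maximizer $w$ in $W_{k-1}(x)$ lies in the span of $v_1,\dots,v_{k-1},z$. It therefore satisfies all $B$ constraints, and $W_B(x)=W_k(x)=W_{k-1}(x)\ge|z|-\kappa$.

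If $|z|\ge2\kappa$, this value is positive and exceeds every linear term with $i\ge k$. If $|z|<2\kappa$, the $k$-th linear term is at least every later one, and it is at least $-6B\eta\kappa=-1/(2\sqrt B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Consider a run in which batch $k$ is answered using $f_k$ in place of $f$. Given $v_1,\dots,v_{k-1}$, the actions in batch $k$ are independent of the remaining vectors. By concentration on the sphere, the probability that some action in some batch $k$ is not $k$-generic is at most
\[
4TB\exp\bigl(-(d-B)\eta^2/2\bigr)<\tfrac12 .
\]
Otherwise, by Lemma~\ref{lem:generic}, this run coincides with the true run on the same random bits. Every action $a$ then has $\psi(x^*,a)\ge1/(8\sqrt B)$. Since $R(T)\ge0$ always, averaging over the vectors gives an instance with $\E[R(T)]\ge T/(16\sqrt B)$.

For the second claim, let $G(x)$ be $v_i$ for the first linear term that attains $f(x)$. If there is none, let it be the shortest maximizer in $W_B(x)$. This is a subgradient field of $f$. By the proof of Lemma~\ref{lem:generic}, its value at a $k$-generic point is determined by $v_1,\dots,v_k$.

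Repeat the argument with $T$ equal to the number of queries, counting the output $\hat x$ as a last round. With probability above $\frac12$, we get $f(\hat x)-f(x^*)\ge1/(2\sqrt B)$. Let $s=1/(8\sqrt B)$ and $y=\hat x+s(x^*-\hat x)$. Then
\[
\ip{G(y)}{\hat x-y}\ge s\bigl(f(y)-f(x^*)\bigr)\ge\frac1{32B}>\frac1d\ge\epsilon .\qedhere
\]
\end{proof}

\end{document}
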